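# Counting Approximate Entropy Antireducts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An (H, ε)-approximate information reduct is an irreducible set of attributes that retains almost all the entropy of an information system. An antireduct is a maximal set that fails to do so. We prove that a system with n objects, m attributes and β such reducts has at most $n^{O(1)}(2m\beta)^{O(\log\log n)}$ antireducts, whatever the value of ε. The known method for polymatroids gives the exponent O(log n). For every fixed ε ∈ (0, 1), the exponent log log n is optimal up to a constant factor. The same exponent governs the worst-case number of yes/no entropy tests that a deterministic algorithm needs to list all the reducts.

## 1. Introduction

Attribute reduction in the theory of rough sets [13] divides the subsets of attributes into those that keep enough information and those that do not. The minimal sets of the first kind are the *reducts*. We call the maximal sets of the second kind *antireducts*, by analogy with antikeys in databases [5]. Many methods of finding all reducts generate the antireducts on the way [8, 12]. Their cost therefore depends on how far the number α of antireducts can exceed the number β of reducts.

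For a table with n objects and m attributes, two cases are well understood. Each exact antireduct is the set of attributes on which some two objects agree, so $\alpha\le n^2$ (cf. [15]). If we only require a given fraction of the pairs of objects to be discerned, the inequality for frequent sets of Boros, Gurvich, Khachiyan and Makino [3] gives $\alpha\le n^2\beta$.

Ślęzak [16] placed a second approximation next to this one. A set B of attributes *(H, ε)-approximately defines* the system if $H(B)\ge H(A)+\log_2(1-\varepsilon)$, where H is the entropy derived from the data and A is the set of all attributes. He proved that finding a smallest such set is NP-hard. We ask how many antireducts this criterion can have for a given number of reducts. Sets of low entropy have also been mined in their own right [10], but the question does not seem to have been considered.

The closest result is due to Boros, Elbassioni, Gurvich and Khachiyan [2]; see [6] for later work in that direction. For an integer-valued polymatroid function and an integer threshold t, they proved $\alpha\le(m\beta)^{\log t}$, along with a refinement that is tight up to a constant factor in the exponent. Entropy is a polymatroid function with values at most log n and nonzero increments at least 1/n. Their method thus gives the exponent O(log n).

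We show that the correct exponent for entropy is Θ(log log n). In particular, no polynomial bound holds, in contrast to both discernibility criteria. The upper bound does not assume any gap between the threshold and the entropies of nearby sets. Its proof treats one of the reducts as a decision attribute and studies where the antireducts fail to define that decision.

Section 2 collects the inequalities we need. Section 3 states the results and presents the halving argument adapted from [2]. Section 4 proves the upper bound. Section 5 gives the matching construction and the consequences for listing all reducts.

## 2. Entropy in information systems

### 2.1. Attributes as random variables

Let $\mathbb A=(U,A)$ be an information system with $n=|U|\ge4$ objects and $m=|A|\ge1$ attributes. For $B\subseteq A$, we write $B(u)$ for the vector of values of the object u on B, and $[u]_B$ for the set of objects with the same vector.

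Every function on U is a random variable under the uniform distribution. This defines entropy, conditional entropy $H(\cdot\mid\cdot)$ and mutual information $I(\cdot\,;\cdot)$. In particular,

$$H(B)=\log n-\frac1n\sum_{u\in U}\log|[u]_B|. \tag{1}$$

Logarithms are binary. When another distribution is used, it appears as a subscript. KL denotes the Kullback–Leibler divergence. We use the chain rule, submodularity and data processing [4] without further comment. Put

$$\ell=\lceil\log(\log n+2)\rceil,\qquad L=2^\ell\ge\log n+2 .$$

### 2.2. Auxiliary inequalities

The next two lemmas are standard.

**Lemma 2.1.** Let Y and Z be finite random variables, where Y has at most n values. Let p be the least probability of error in guessing Y from Z. Then

$$p\le H(Y\mid Z)\le L\sqrt p .$$

If Y and Z are functions on U with the uniform distribution, then also $H(Y\mid Z)\le Lp$, and $H(Y\mid Z)$ is either 0 or at least 1/n.

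**Proof:**
A distribution with largest atom $1-\tau$ has entropy at least $\log\frac1{1-\tau}\ge\tau$. This gives the lower bound, and also the last assertion. Fano's inequality gives $H(Y\mid Z)\le2\sqrt p+p\log n$.

In the uniform case, take a Z-class with c objects, s of which are guessed wrongly. Its contribution to $nH(Y\mid Z)$ is at most $s\log n+(c-s)\log\frac c{c-s}\le s(\log n+\log e)$. □

**Lemma 2.2.** Let $\mathbb P$ and $\mathbb Q$ be distributions on a finite set.

(a) Every event $\mathcal E$ satisfies $\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le \mathrm{KL}(\mathbb Q\|\mathbb P)+1$.

(b) If $\mathbb Q\le2^\lambda\mathbb P$ pointwise, then for all random variables Y and Z,

$$\mathbb E_{\mathbb Q}\log\frac1{\mathbb P(Y\mid Z)}-\lambda\ \le\ H_{\mathbb Q}(Y\mid Z)\ \le\ \mathbb E_{\mathbb Q}\log\frac1{\mathbb P(Y\mid Z)} .$$

**Proof:**
For (a), apply data processing to the indicator of $\mathcal E$. In (b), the expectation minus the entropy is a conditional divergence. It lies between 0 and $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\lambda$. □

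## 3. Reducts and antireducts

### 3.1. Definitions and main results

**Definition 3.1.** Let $t\le H(A)$ be a real number. A set $B\subseteq A$ is *sufficient* if $H(B)\ge t$. A *reduct* is an inclusion-minimal sufficient set, and an *antireduct* is an inclusion-maximal insufficient set. Their numbers are denoted by β and α, respectively.

For $t=H(A)+\log(1-\varepsilon)$, the reducts are exactly the (H, ε)-approximate information reducts of [16, Definition 4.7].

**Theorem 3.1.** There is an absolute constant C such that, for every information system with $n\ge4$ objects and m attributes and every $t\le H(A)$,

$$\alpha\le n^{C}\,(2m\beta)^{C\log\log n}.$$

**Theorem 3.2.** Fix $\varepsilon\in(0,1)$. For every sufficiently large n, put $k=\lfloor\log\log n-2\log\log\log n\rfloor$. There is an information system with n objects such that, for $t=H(A)+\log(1-\varepsilon)$,

$$m=kn+1,\qquad \beta=k\binom n2+1,\qquad \alpha=n^k .$$

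In particular, $\alpha\ge(nm\beta)^{(1/4-o(1))\log\log n}$.

Theorem 3.1 has no analogue for the approximate *decision* reducts of [16], defined by $H(d\mid B)+\log(1-\varepsilon)\le H(d\mid A)$. Take k groups of four objects, each group a copy of $\{0,1\}^2$, and let d be the parity of the two bits. Use 2k attributes, each revealing the group of every object, and also one bit within one group. Then $H(d\mid B)=1-j/k$, where j counts the groups in which B reveals both bits. For $\log\frac1{1-\varepsilon}=1-\frac1k$, there are k reducts and $2^k$ maximal sets violating the condition.

### 3.2. Splits and halving

**Definition 3.2.** A *split* is a pair $(P,Q)=(T\setminus\{a\},\{a\})$, where T is a reduct and $a\in T$. The sets P and Q are its *sides*. The split *joins* X to X′ if $P\subseteq X$ and $Q\subseteq X'$. The *splits of a family* $\mathcal Y$ of antireducts are those joining two of its members. Their sides are the *sides of* $\mathcal Y$.

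There are at most $m\beta$ splits. Every ordered pair of distinct antireducts X, X′ is joined by one. Indeed, for $a\in X'\setminus X$, the set $X\cup\{a\}$ contains a reduct, and that reduct must contain a.

The following lemma is the idea of [2], in the form we need.

**Lemma 3.1.** Let $\mathcal Y$ be a family of at least $(2m\beta)^r$ antireducts. Let g be a nonincreasing supermodular function on the sets of sides of $\mathcal Y$, with $g(\{P,Q\})\le0$ for every split $(P,Q)$ of $\mathcal Y$. Then there is a set $\mathcal B$ of at most r sides such that $g(\mathcal B)\le2^{-r}g(\emptyset)$ and at least $|\mathcal Y|/(2m\beta)^r$ members of $\mathcal Y$ contain $\bigcup\mathcal B$.

**Proof:**
Start from $\mathcal B=\emptyset$ and repeat the following step r times. Suppose that $s\ge2$ members contain $\bigcup\mathcal B$. They form at least $s^2/2$ ordered pairs of distinct sets, so some split $(P,Q)$ joins at least $s^2/(2m\beta)$ of these pairs. Hence each of P and Q lies in at least $s/(2m\beta)$ of the s members. Moreover,

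$$g(\mathcal B\cup\{P\})+g(\mathcal B\cup\{Q\})\le g(\mathcal B)+g(\mathcal B\cup\{P,Q\})\le g(\mathcal B).$$

Add to $\mathcal B$ the side that gives the smaller value. □

For distinct antireducts we have $H(X\cup X')\ge t>H(X)$, so Lemma 2.1 gives

$$H(X'\mid X)\ge1/n. \tag{2}$$

Take $g(\mathcal B)=t-H(\bigcup\mathcal B)$ and $r=\lceil\log(n\log n)\rceil$. By (2), at most one antireduct contains a set of entropy at least $t-1/n$. Hence $\alpha<2(2m\beta)^r$, which is the exponent O(log n) mentioned in the introduction. To improve it, we will start the halving much closer to the threshold.

## 4. The upper bound

Throughout this section $\alpha\ge2$, and

$$N=\max\{2m\beta,\ n^{1/\ell}\},\qquad \kappa=\lceil\log N\rceil,\qquad \Lambda=\ell\kappa .$$

Then $\log n\le\Lambda$ and $2^\Lambda\le N^{2\ell}\le n^2(2m\beta)^{2\ell}$. It therefore suffices to prove $\alpha\le2^{O(\Lambda)}$. All implied constants are absolute.

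### 4.1. A reduct in the role of a decision

**Lemma 4.1.** There are a number $\gamma>0$, a reduct d and a family $\mathcal Y$ of at least $\alpha/(2L\beta)$ antireducts such that

$$H(X'\mid X)\ge\gamma\quad\text{for distinct }X,X'\in\mathcal Y, \tag{3}$$

$$H(d\mid X)\le2\gamma\ \text{ and }\ H(X\mid d)\le2\gamma\quad\text{for }X\in\mathcal Y. \tag{4}$$

**Proof:**
For an antireduct X, choose another antireduct X′ minimizing $H(X'\mid X)$, and call the minimum $\gamma_X$. Choose a reduct $T_X\subseteq X\cup X'$. Then $H(T_X\mid X)\le\gamma_X$. Since $H(X)<t\le H(T_X)$, also

$$H(X\mid T_X)=H(T_X\mid X)+H(X)-H(T_X)\le\gamma_X .$$

By (2), $\gamma_X$ lies in $[1/n,\log n]$, which is covered by at most 2L intervals of the form $[\gamma,2\gamma)$. Group the antireducts by this interval and by $T_X$, and take the largest group. □

Fix such γ, d and $\mathcal Y$. We call the sets $[u]_d$ *decision classes* and identify $d(u)$ with $[u]_d$. For a side P of $\mathcal Y$ and a decision class D, let $\tilde P(D)$ be a most frequent value of P on D.

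**Lemma 4.2.** For every split $(P,Q)$ of $\mathcal Y$ there is a set $E(P,Q)$ of at most $10\gamma n$ objects such that:

(a) if $u\notin E(P,Q)$, then $P(u)=\tilde P(d(u))$ and $Q(u)=\tilde Q(d(u))$;

(b) the map $D\mapsto(\tilde P(D),\tilde Q(D))$ is injective on the decision classes not contained in $E(P,Q)$.

**Proof:**
By (4), $H(P\mid d)\le2\gamma$ and $H(Q\mid d)\le2\gamma$. For any $X\in\mathcal Y$ we have $H(P\cup Q)\ge t>H(X)\ge H(d)-2\gamma$. Hence

$$H(d\mid P\cup Q)=H(P\cup Q\mid d)+H(d)-H(P\cup Q)\le6\gamma .$$

Let $E(P,Q)$ consist of the objects on which at least one of three guesses fails: $\tilde P(d)$ for P, $\tilde Q(d)$ for Q, and a best guess of d from $(P,Q)$. Lemma 2.1 bounds its size, and (a) is immediate. If D contains an object outside $E(P,Q)$, the third guess recovers D from $(\tilde P(D),\tilde Q(D))$. This gives (b). □

### 4.2. Conflicts

A *conflict* of X is an ordered pair of objects $(v,w)$ with $X(v)=X(w)$ and $d(v)\ne d(w)$. For a set $\mathcal D$ of decision classes, put $d_{\mathcal D}(u)=d(u)$ if $d(u)\in\mathcal D$, and $d_{\mathcal D}(u)=*$ otherwise.

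**Lemma 4.3.** Let $X\in\mathcal Y$ satisfy $H(d\mid X)>\gamma/4$. There is a distribution $\mu_X$ on the conflicts $(v,w)$ of X, invariant under exchanging v and w, with the following properties.

(a) Each object equals v with probability at most $40L/(\gamma n)$.

(b) If $\nu_X$ is the distribution of $d(v)$, then $H(d_{\mathcal D}\mid X)\le20\gamma\,\nu_X(\mathcal D)$ for every $\mathcal D$.

**Proof:**
Put $\rho(u)=\log\big(|[u]_X|\,/\,|[u]_X\cap[u]_d|\big)$, so that $\sum_u\rho(u)=nH(d\mid X)$. Give a conflict $(v,w)$ the weight $(\rho(v)+\rho(w))/|[v]_X|$. Let $\omega(v)$ be the total weight of the conflicts starting with v, and let $\Omega=\sum_v\omega(v)$. Then $\omega(v)\le2L$ and $\Omega\le2nH(d\mid X)\le4\gamma n$. We claim that

$$nH(d_{\mathcal D}\mid X)\le5\sum_{v:\ d(v)\in\mathcal D}\omega(v). \tag{5}$$

It is enough to compare the contributions of one X-class F to the two sides. Let $F'=\{v\in F:d(v)\in\mathcal D\}$.

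Suppose that no class in $\mathcal D$ occupies more than half of F. Then $\rho(v)\ge1$ and $\omega(v)\ge\rho(v)/2$ on F′. The objects of $F\setminus F'$ contribute at most $|F'|\log e$ to the left side. So F contributes at most

$$\sum_{F'}\rho+|F'|\log e\le2(1+\log e)\sum_{F'}\omega .$$

Otherwise some class in $\mathcal D$ meets F in a set $F_0$ with $|F_0|>|F|/2$. Then $\rho\ge1$ on $F\setminus F_0$, and $\sum_{F_0}\omega\ge\frac12\sum_{F\setminus F_0}\rho$. Since $d_{\mathcal D}$ is a function of d, the class F contributes at most

$$\sum_F\rho\le\sum_{F\setminus F_0}\rho+|F\setminus F_0|\log e\le2(1+\log e)\sum_{F_0}\omega .$$

As $2(1+\log e)<5$, this proves (5). Taking all classes for $\mathcal D$ gives $\Omega\ge\gamma n/20$. Divide the weights by Ω to obtain $\mu_X$. Both (a) and (b) follow. □

### 4.3. Localizing the conflicts

The main step shows that many antireducts have their conflicts in roughly the same decision classes.

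**Proposition 4.1.** Let $\mathcal Y_1\subseteq\mathcal Y$ be nonempty, with $H(d\mid X)>\gamma/4$ for all $X\in\mathcal Y_1$. There are a distribution ν on decision classes and a family $\mathcal Y_2\subseteq\mathcal Y_1$ such that $|\mathcal Y_2|\ge2^{-O(\Lambda)}|\mathcal Y_1|$ and $\mathrm{KL}(\nu_X\|\nu)=O(\ell)$ for all $X\in\mathcal Y_2$.

The proof borrows two general devices: conditionally independent copies, as in [17], and the chain-rule argument of correlation rounding, as in [14].

**Proof:**
Put $\sigma=\log|\mathcal Y_1|\le m\le N$ and $M=C_1\Lambda$, where $C_1$ is a large constant. If $\sigma<2M$, take a single member X and $\nu=\nu_X$. So assume $\sigma\ge2M$.

Under the distribution $\mathbb P$, draw X uniformly from $\mathcal Y_1$, and then draw conflicts $(v_1,w_1),\dots,(v_\kappa,w_\kappa)$ independently from $\mu_X$. Consider the posterior probabilities of the drawn X,

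$$p_j=\mathbb P\big(X\mid d(v_1),\dots,d(v_j)\big),\qquad p'_j=\mathbb P\big(X\mid d(w_1),\dots,d(w_j)\big).$$

Steps 1–4 prove that

$$\mathbb P\big(\max\{p_j,p_j'\}>2^{M-\sigma}\text{ for some }j\le\kappa\big)\le1/N. \tag{6}$$

The implied constants in those steps do not depend on $C_1$. Step 5 derives the proposition from (6).

*Step 1: an informative sample.* Suppose that (6) fails. Consider the first index at which the level $2^{M-\sigma}$ is exceeded, and use the symmetry between v and w. We find k with $0\le k<\kappa$ such that the event

$$\mathcal E=\big\{\max\{p_k,p'_k\}\le2^{M-\sigma}<p_{k+1}\big\}$$

has probability at least $1/(2\kappa N)$. Note that $2^k\le N$. Put

$$V=(d(v_1),\dots,d(v_k)),\qquad W=(d(w_1),\dots,d(w_k)).$$

Let $\mathbb Q$ initially be $\mathbb P$ conditioned on $\mathcal E$. We will replace it at most $3\ell+1$ times, each time by a distribution bounded pointwise by $2N^4$ times the previous one. Thus $\mathbb Q$ is always supported on $\mathcal E$ and satisfies $\mathbb Q\le2^\lambda\mathbb P$ with $\lambda=25\Lambda$.

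By Lemma 2.2(b), at all times

$$H_{\mathbb Q}(X\mid V),\ H_{\mathbb Q}(X\mid W)\ \ge\ \sigma-M-\lambda\ \ge\ M-\lambda. \tag{7}$$

The same lemma gives $H_{\mathbb Q}(X)\ge\sigma-\lambda$ and $H_{\mathbb Q}(X\mid V,d(v_{k+1}))\le\sigma-M$. Since $d(v_{k+1})$ has at most n values, at all times

$$I_{\mathbb Q}(X;V)\ge M-\lambda-\log n. \tag{8}$$

We will reach a distribution that contradicts (8).

*Step 2: rounds.* Let Y be a random variable with $H_{\mathbb Q}(X\mid Y)\ge2$. Draw Y, and then draw two independent outcomes from $\mathbb Q(\cdot\mid Y)$. Mark the second copy with primes.

If the largest atom of X given $Y=y$ is $1-\tau_y$, then $H_{\mathbb Q}(X\mid Y=y)\le1+\tau_y\sigma$, and $X\ne X'$ has conditional probability at least $\tau_y$. So $X\ne X'$ with probability at least $1/\sigma\ge1/N$. Consequently, some split $(P,Q)$ joins X to X′ with probability at least $1/N^2$.

A *round on Y* conditions on this event, then conditions on a further event of probability at least 1/2, and keeps one of the two copies. The distribution of the kept copy is at most $2N^2\mathbb Q$, and it becomes the new $\mathbb Q$.

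We also maintain a set S of objects and a set $\mathcal B$ of sides, both initially empty. A round adds $E(P,Q)$ to S. It adds P to $\mathcal B$ if the first copy is kept, and Q otherwise. There will be $3\ell$ rounds, so the following always hold:

- $\bigcup\mathcal B\subseteq X$ with $\mathbb Q$-probability 1;
- $P(u)=\tilde P(d(u))$ for all $P\in\mathcal B$ and $u\notin S$;
- $|S|\le30\ell\gamma n$.

The *view* of a decision class D consists of the vector $(\tilde P(D))_{P\in\mathcal B}$, together with D itself if $D\subseteq S$. The view of a tuple is taken coordinatewise. The *ambiguity* of V is the largest number of values of V that have positive $\mathbb Q$-probability and share a view. The ambiguity of W is defined likewise. Supports only shrink and views only become finer, so ambiguities never increase.

*Step 3: reducing the ambiguities.* By (7), a round on V is possible when $C_1$ is large. We show that it can reduce the ambiguity of V from s to at most $\sqrt s$.

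Let $\pi_P$ and $\pi_Q$ be the new views that result from keeping the first and the second copy, respectively. By Lemma 4.2(b), they jointly determine V. Let F be the set of possible values of V with a given old view, so $|F|\le s$. Call $y\in F$ *sparse* if at most $\sqrt s$ elements of F have the view $\pi_P(y)$. The non-sparse elements of F have at most $\sqrt s$ different views $\pi_P$. Therefore at most $\sqrt s$ of them share a view $\pi_Q$.

The two copies have the same V. If V is sparse with probability at least 1/2, condition on that and keep the first copy. Otherwise condition on V being non-sparse and keep the second. In both cases the new ambiguity is at most $\sqrt s$.

Perform ℓ such rounds on V and ℓ on W. From then on, both ambiguities are at most $(n^k)^{1/L}\le2^k$.

*Step 4: meeting the conflicts with S.* The *pattern* of an outcome records which of $v_1,w_1,\dots,v_k,w_k$ belong to S. There are $4^k\le N^2$ patterns. Now, and after each further round, condition $\mathbb Q$ on its most likely pattern. Then

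$$J=\{j\le k:\ v_j\notin S,\ w_j\notin S\}$$

is a fixed set. Let $V_J$ and $W_J$ be the corresponding subtuples.

For each $j\notin J$, select $w_j$ if $w_j\in S$, and $v_j$ otherwise. Call the resulting tuple of objects $R^w$. Define $R^v$ in the same way, preferring $v_j$.

The view of W is determined by $(V_J,R^w)$. If $w_j\in S$, then $w_j$ itself is given. If $w_j\notin S$, then $d(w_j)\not\subseteq S$, and $\tilde P(d(w_j))=P(w_j)=P(v_j)$ for $P\in\mathcal B$. These values can be read from the object $v_j$ when $j\notin J$, and from $d(v_j)$ when $j\in J$. By Step 3 and symmetry,

$$H_{\mathbb Q}(W\mid V_J,R^w)\le k,\qquad H_{\mathbb Q}(V\mid W_J,R^v)\le k. \tag{9}$$

Let R be $R^v$ or $R^w$. Under $\mathbb Q$ it has at most $(30\ell\gamma n)^{k-|J|}$ values. Since the pattern is fixed, R is given by a fixed choice of one coordinate from each conflict outside J. Under $\mathbb P$, given $(X,V_J,W_J)$, every value of those coordinates has probability at most $(40L/(\gamma n))^{k-|J|}$, by Lemma 4.3(a). Lemma 2.2(b) now yields

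$$I_{\mathbb Q}(R;\,X,V_J,W_J)\le k\log(1200\,\ell L)+\lambda=O(\Lambda). \tag{10}$$

By (9) and (10), $H_{\mathbb Q}(W_J\mid V_J)\le k+I_{\mathbb Q}(R^w;W_J\mid V_J)=O(\Lambda)$. Together with (7), this gives

$$H_{\mathbb Q}(X\mid V_J,W_J)\ge H_{\mathbb Q}(X\mid V)-H_{\mathbb Q}(W_J\mid V_J)\ge M-O(\Lambda)\ge2$$

for large $C_1$. So a round on $Y=(V_J,W_J)$ is possible.

In such a round, let $j\in J$. The copies share the distinct classes $D_1=d(v_j)=d(v_j')$ and $D_2=d(w_j)=d(w_j')$. Suppose that none of $v_j,w_j,v'_j,w'_j$ lies in $E(P,Q)$. Since $P\subseteq X$ and $Q\subseteq X'$, we get

$$\tilde P(D_1)=P(v_j)=P(w_j)=\tilde P(D_2),\qquad \tilde Q(D_1)=Q(v'_j)=Q(w'_j)=\tilde Q(D_2),$$

contrary to Lemma 4.2(b).

Hence, in at least one copy, $E(P,Q)$ meets at least half of the conflicts indexed by J. Keep a copy for which this happens with probability at least 1/2, and condition on its happening. After the pattern is fixed again, $|J|$ has at least halved, and (9) and (10) hold for the new J.

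After ℓ such rounds, $|J|\le k/L$, so $H_{\mathbb Q}(W_J)\le k$. By (9) and (10),

$$I_{\mathbb Q}(X;V)\le I_{\mathbb Q}(X;R^v)+H_{\mathbb Q}(W_J)+H_{\mathbb Q}(V\mid W_J,R^v)=O(\Lambda).$$

For large $C_1$ this contradicts (8). Fix such a $C_1$. Then (6) is proved.

*Step 5: choosing ν.* By (6),

$$I_{\mathbb P}\big(X;d(v_1),\dots,d(v_\kappa)\big)=\mathbb E_{\mathbb P}\log(2^\sigma p_\kappa)\le M+\sigma/N\le M+1.$$

By the chain rule, there is $j<\kappa$ such that $Z=(d(v_1),\dots,d(v_j))$ satisfies

$$I_{\mathbb P}(X;Z)\le M+1,\qquad I_{\mathbb P}(X;d(v_{j+1})\mid Z)\le(M+1)/\kappa .$$

For a value z of Z, let $\mathbb P_z$ and ν be the conditional distributions of X and $d(v_{j+1})$. By Markov's inequality, we can choose z so that

$$\mathrm{KL}(\mathbb P_z\|\text{uniform on }\mathcal Y_1)\le3(M+1),\qquad \mathbb E_{X\sim\mathbb P_z}\mathrm{KL}(\nu_X\|\nu)\le3(M+1)/\kappa .$$

Let $\mathcal Y_2$ consist of those $X\in\mathcal Y_1$ with $\mathrm{KL}(\nu_X\|\nu)\le6(M+1)/\kappa=O(\ell)$. Then $\mathbb P_z(\mathcal Y_2)\ge1/2$, and Lemma 2.2(a) gives $\log(|\mathcal Y_1|/|\mathcal Y_2|)\le6M+8$. □

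### 4.4. A common starting point

We next construct a function that nearly determines d and is nearly determined by each of many antireducts. It need not correspond to a set of attributes.

**Proposition 4.2.** There are a function Π on U and a family $\mathcal Y_3\subseteq\mathcal Y$ with $|\mathcal Y_3|\ge2^{-O(\Lambda)}|\mathcal Y|$ such that

$$H(d\mid\Pi)\le L^{O(1)}\gamma,\qquad H(\Pi\mid X)\le\gamma/4\quad\text{for all }X\in\mathcal Y_3 .$$

**Proof:**
If at least half of the members of $\mathcal Y$ satisfy $H(d\mid X)\le\gamma/4$, take them and $\Pi=d$. Otherwise apply Proposition 4.1 to the remaining members. We obtain ν and $\mathcal Y_2$, with $\mathrm{KL}(\nu_X\|\nu)\le C_2\ell$ on $\mathcal Y_2$ for a constant $C_2$. Put

$$\zeta=2^{-80(C_2\ell+1)},\qquad K=40L^2/\zeta^2=L^{O(1)},\qquad r=\lceil\log(2L/\zeta)\rceil=O(\ell).$$

If $|\mathcal Y_2|<(2m\beta)^r$, then $|\mathcal Y|\le2^{O(\Lambda)}$, and a single member X with $\Pi=X$ suffices. So assume $|\mathcal Y_2|\ge(2m\beta)^r$.

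Call a decision class D *light* if $\nu(D)<|D|/(K\gamma n)$. The other classes contain at most $K\gamma n$ objects in total. Draw D from ν. If D is light, put $D^*=D$ and $P^*=\tilde P(D)$ for every side P. Otherwise give all these variables a new value ⊥.

Let $(P,Q)$ be a split of $\mathcal Y_2$. By Lemma 4.2(b), we can recover $D^*$ from $(P^*,Q^*)$ unless D is a light class contained in $E(P,Q)$. That event has probability at most $10/K$, so Lemma 2.1 gives $H_\nu(D^*\mid P^*,Q^*)\le\zeta/2$.

Every $P^*$ is a function of $D^*$. Therefore

$$g(\mathcal B)=H_\nu\big(D^*\mid(P^*)_{P\in\mathcal B}\big)-\zeta/2=H_\nu(D^*)-H_\nu\big((P^*)_{P\in\mathcal B}\big)-\zeta/2$$

satisfies the assumptions of Lemma 3.1, and $g(\emptyset)\le L$. We obtain a set $\mathcal B$ of at most r sides with $H_\nu(D^*\mid(P^*)_{P\in\mathcal B})\le\zeta$. We also obtain a family $\mathcal Y_3$ of at least $|\mathcal Y_2|/(2m\beta)^r$ members of $\mathcal Y_2$ containing $B=\bigcup\mathcal B$.

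Among the light classes with a given vector $(\tilde P(D))_{P\in\mathcal B}$, call one of largest probability *leading*. Let $\mathcal D$ be the set of light classes that are not leading. Every guess of $D^*$ from $(P^*)_{P\in\mathcal B}$ fails with probability at least $\nu(\mathcal D)$. So $\nu(\mathcal D)\le\zeta$ by Lemma 2.1. By Lemma 2.2(a), $\nu_X(\mathcal D)\le1/80$ for all $X\in\mathcal Y_3$.

Put $\Pi(u)=(B(u),d_{\mathcal D}(u))$. For $X\in\mathcal Y_3$ we have $B\subseteq X$, and Lemma 4.3(b) gives $H(\Pi\mid X)=H(d_{\mathcal D}\mid X)\le\gamma/4$.

Finally, guess $d(u)$ from $\Pi(u)$ as follows. If $d_{\mathcal D}(u)\ne*$, return this value. Otherwise return the leading class with the vector $(P(u))_{P\in\mathcal B}$, or an arbitrary class if there is none. The guess can fail only if $d(u)$ is not light, or $P(u)\ne\tilde P(d(u))$ for some $P\in\mathcal B$. There are at most $(K+10r)\gamma n$ such objects. By Lemma 2.1, $H(d\mid\Pi)\le(K+10r)L\gamma$. □

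**Proof of Theorem 3.1:**
Take Π and $\mathcal Y_3$ from Proposition 4.2, and put $g(\mathcal B)=t-H(\Pi,\bigcup\mathcal B)$. This function satisfies the assumptions of Lemma 3.1. Since d is a reduct,

$$g(\emptyset)\le H(d)-H(\Pi)\le H(d\mid\Pi)\le L^{O(1)}\gamma .$$

Choose $r=O(\ell)$ with $2^{-r}g(\emptyset)\le\gamma/4$, and suppose that $|\mathcal Y_3|\ge2(2m\beta)^r$. By Lemma 3.1, two distinct members $X,X'\in\mathcal Y_3$ contain a set B with $H(\Pi,B)\ge t-\gamma/4$. Also $H(\Pi,X')<t+\gamma/4$. Hence

$$H(X'\mid X)\le H(\Pi\mid X)+H(X'\mid\Pi,B)=H(\Pi\mid X)+H(\Pi,X')-H(\Pi,B)<\tfrac34\gamma,$$

which contradicts (3). Thus $|\mathcal Y_3|\le2^{O(\Lambda)}$, and $\alpha\le2L\beta|\mathcal Y|\le2^{O(\Lambda)}$. □

## 5. Optimality and listing of reducts

### 5.1. Systems with many antireducts

As in the tightness examples of [2], we use a linear space of dimension $2^k$ to make the reducts the edges of k disjoint cliques. A table needs an object for every vector, so the field must be small. We achieve this by hashing the vertices of the cliques into the field. The tolerance ε absorbs the collisions.

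**Proof of Theorem 3.2:**
Put $\delta=\log\frac1{1-\varepsilon}$, $c=\lceil2\delta\rceil$ and $r=\lceil\log n\rceil$. Let q be the least power of two with $q\ge2k2^kr$. Choose distinct polynomials $f_1,\dots,f_n$ over $\mathbb F_q$, of degree below r and with coefficients in $\{0,1\}$, including the constants 0 and 1. Put

$$\Gamma=q^{2^k+1}\log q,\qquad p=\Big\lfloor\frac{\delta n-\Gamma/2}{c2^c}\Big\rfloor .$$

Since $\log q=O(\log\log n)$ and $2^k\le\log n/(\log\log n)^2$, we have $\Gamma=n^{o(1)}$. Also $\Gamma\to\infty$. So for large n,

$$p\ge0,\qquad k2^k\Gamma\le\delta n,\qquad \Gamma/2\le\delta n-pc2^c<\Gamma. \tag{11}$$

The attributes are b and $a_{i,x}$, for $1\le i\le k$ and $1\le x\le n$. There are three kinds of objects, and the attributes take disjoint sets of values on different kinds.

1. *Main objects* are the triples $(h,\theta,\varphi)$, where $1\le h\le k$, $\theta\in\mathbb F_q$, and φ is a multilinear polynomial in $z_1,\dots,z_k$ over $\mathbb F_q$. The value of b is $(h,\theta)$. The value of $a_{i,x}$ is $(h,\theta,\varphi|_{z_i=f_x(\theta)})$.
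2. *Padding objects* form p groups of size $2^c$. Each $a_{i,x}$ returns the name of the group, and b returns the name of the object.
3. *Isolated objects* bring the total to n. Every attribute returns the name of such an object.

There are $n^{o(1)}$ main objects and at most n/2 padding objects, so the construction is possible.

A multilinear polynomial is determined by its restrictions to two different values of one variable. In particular, A discerns all objects. Let $G(B)$ be the sum of $\log|[u]_B|$ over the main objects. By (1), a nonempty set B is sufficient exactly when

$$G(B)\le\begin{cases}\delta n&\text{if }b\in B,\\ \delta n-pc2^c&\text{if }b\notin B.\end{cases}$$

We now use (11) three times.

Every nonempty B has $G(B)\le k2^k\Gamma$. Hence $\{b\}$ is sufficient.

If $x\ne x'$, then $f_x(\theta)=f_{x'}(\theta)$ for fewer than r values of θ. For all other θ, the attributes $a_{i,x}$ and $a_{i,x'}$ determine φ. Thus $G(\{a_{i,x},a_{i,x'}\})\le\frac rq\,k2^k\Gamma\le\Gamma/2$, and this pair is sufficient.

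Finally, let $X=\{a_{1,x_1},\dots,a_{k,x_k}\}$. Adding a scalar multiple of $\prod_i(z_i-f_{x_i}(\theta))$ to φ changes no attribute in X. So every main object has $|[u]_X|\ge q$, and each value of h contributes at least Γ to $G(X)$. Hence X is insufficient.

It follows that the reducts are $\{b\}$ and the pairs $\{a_{i,x},a_{i,x'}\}$. The antireducts are the $n^k$ sets X. The last assertion holds because $nm\beta=n^{4+o(1)}$. □

### 5.2. Listing all reducts

A *test* asks whether a given set B is sufficient. We use the joint generation theorem [1, 9], combined with the algorithm of Fredman and Khachiyan [7]. Suppose that a monotone property of subsets of an m-element set has β minimal true sets and α maximal false sets. Then all of them can be listed deterministically with $O(m(\alpha+\beta))$ tests and $(m+\alpha+\beta)^{O(\log(m+\alpha+\beta))}$ further operations.

**Theorem 5.1.**

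(a) For rational $\varepsilon\in[0,1)$, all (H, ε)-approximate information reducts can be listed with $n^{O(1)}(2m\beta)^{O(\log\log n)}$ tests. The running time is $s^{O(\log s\,(\log\log n)^2)}$, where s is the combined size of the input and the output.

(b) Fix $\varepsilon\in(0,1)$. Consider a deterministic algorithm that lists these reducts, knows n, A and ε, and accesses the system only through tests. On the systems of Theorem 3.2, it makes at least $(nm\beta)^{(1/4-o(1))\log\log n}$ tests.

**Proof:**
By (1), a test is the comparison $\prod_u|[u]_A|\ge(1-\varepsilon)^n\prod_u|[u]_B|$, which takes polynomial time. So (a) follows from Theorem 3.1 and joint generation.

For (b), we follow the usual adversary argument (cf. [8]) and check that it can be carried out within tables of the same size. Suppose that an antireduct $X=\{a_{1,x_1},\dots,a_{k,x_k}\}$ is never tested. For each h, change $a_{h,x_h}$ so that it returns the name of every main object with first coordinate h.

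The change only refines attributes and leaves $H(A)=\log n$, so sufficient sets remain sufficient. The set X becomes sufficient, because now $G(X)=0$. Every other previously insufficient set omits some $a_{h,x_h}$. The objects with first coordinate h still contribute at least Γ to its value of G, so it remains insufficient.

The algorithm therefore receives the same answers on two systems with different reducts, which is impossible. Hence it tests all $n^k$ antireducts. □

With the bound of Subsection 3.2, the time in (a) would be $s^{O(\log s\,\log^2n)}$. Polynomial time is not to be expected in general. The case ε = 0 already includes hypergraph dualization, which has no output-polynomial algorithm under the Exponential Time Hypothesis [11].

## 6. Conclusions

Approximate discernibility and approximate entropy differ in how many antireducts they allow. For the first criterion, this number is polynomial in the size of the table and the number of reducts. For the second, the worst-case exponent is Θ(log log n) for every fixed ε ∈ (0, 1). This is unbounded, but exponentially smaller than the exponent given by the general polymatroid method. Theorem 3.1 holds for every threshold, so it applies equally to maximal sets of low entropy.

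We have not determined the best constant in the exponent. Theorem 5.1 settles the exponent for the number of tests up to a constant factor, while the optimal running time remains open.
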